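# Non-Commutative Maps Need No Memory: Universal Simulation and Accelerated Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-point algorithms based on non-commutative maps choose each step from the time and the latest objective value alone. We prove that this lack of memory costs only a constant factor. For smooth objectives whose slope grows linearly along one ray, every finite-precision derivative-free method with $N$ evaluations can be reproduced by such maps with $17N$ evaluations plus a short initialization. In particular, Nesterov's accelerated rate is attained without a momentum variable. A second construction avoids large excursions, and a lower bound shows that constant overhead is impossible without them.

## 1 INTRODUCTION

Feiling, Zeller and Ebenbauer [1] showed that a function $J:\mathbb R^n\to\mathbb R$ can be minimized by composing non-commuting maps of the form $x\mapsto x+g(J(x))$. Their Euler scheme is a discrete-time relative of Lie bracket extremum seeking [2]. It stores no past measurement and does not know its own position. They proved practical convergence and asked about more efficient switching rules, more general classes of maps, convergence rates and acceleration.

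General exploration sequences for gradient approximation were then designed in [3]. Nested commutators were used in [4] to obtain practical exponential convergence at degenerate minima. In these works one period of the scheme imitates a short step along a vector field. For a strongly convex objective with condition number $\kappa$, short gradient steps lead to order $n\kappa\log(1/\epsilon)$ evaluations. Methods with memory need only $\mathcal O(n\sqrt\kappa\log(1/\epsilon))$ [5], and the factor $n\sqrt\kappa$ is necessary for $\kappa\le n^2$ [6]. Momentum, interpolation models and cutting planes all rely on stored information, so one may expect memoryless schemes to be inherently slower.

This paper shows that they are not. We use non-commutativity to write information into the value of the unknown objective. Firstly, we reproduce arbitrary derivative-free methods with an overhead that is independent of the dimension and of the noise level. Secondly, we give a variant with moderate excursions, whose overhead for finite-difference gradient methods is logarithmic. Thirdly, we derive the accelerated rate, which to our knowledge was not known for this class of schemes. Finally, we prove a lower bound that relates overhead and excursion. These are complexity results. The maps are piecewise affine with many pieces, and they require either large excursions or very accurate measurements.

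The idea of storing information in a position is not new. Doerr and Winzen [7] encode memory in a black-box query, and Di Luna et al. [8] encode it in distances between oblivious robots. In both settings the stored object can be read directly, whereas here the position is seen only through one value of an unknown function. For known linear plants, the power of periodic memoryless output feedback was studied in [9].

Section 2 describes the model and the construction. Section 3 states the results and Section 4 gives examples. The proofs are in the appendix.

*Notation.* The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $\mathcal S_x^R$ is the closed ball of radius $R$ around $x$. We write $\langle y\rangle\in[-\frac12,\frac12)$ for the representative of $y$ modulo one. Constants in $\mathcal O(\cdot)$ are absolute.

## 2 MAIN IDEA AND ALGORITHM

### 2.1 Memoryless Schemes and Methods with Memory

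A *memoryless scheme* of length $m$ is an iteration

$$x_{k+1}=x_k+g_k(y_k),\qquad y_k=J(x_k)+\nu_k,\qquad 0\le k<m,\tag{1}$$

with measurement errors $|\nu_k|\le\nu$. The maps $g_k:\mathbb R\to\mathbb R^n$ are fixed in advance. They may depend on the constants of the problem class, but not on the *instance* $(J,x_0,(\nu_k))$. The Euler scheme of [1] is of this form. We compare (1) with the following class.

**Definition 1.** A *method* with $N\ge1$ evaluations, size $M$ and radius $R$ consists of a set $\Sigma$ of at most $M$ states, an initial state $\sigma_0$, a map $q:\Sigma\to\mathcal S_0^R$, a quantizer $Q:\mathbb R\to\{1,\dots,M\}$ and a transition map $\Phi$. In step $t<N$ it takes a measurement $y$ at $x_0+q(\sigma_t)$ and sets $\sigma_{t+1}=\Phi(\sigma_t,Q(y))$. Its output is $x_0+q(\sigma_N)$.

The method has $B$ *relocations* if $q(\sigma_t)-q(\sigma_{t-1})$ is independent of the measurements for all but $B$ indices $t\in\{1,\dots,N\}$. ▲

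Every deterministic algorithm that reads values to finite precision is a method, since the state can be the entire history. The same holds for a randomized algorithm once its seed is fixed. A gradient method with a fixed finite-difference stencil has one relocation per gradient.

**Definition 2.** A scheme *reproduces* a method with accuracy $\rho\in(0,R]$ if there are fixed times $k_0<\dots<k_N=m$ such that, on every admissible instance, the states $\sigma_{t+1}=\Phi(\sigma_t,Q(y_{k_t}))$ satisfy

$$|x_{k_t}-x_0-q(\sigma_t)|\le\rho,\qquad t=0,\dots,N.\tag{2}$$

▲

### 2.2 The Measurement as a Register

Suppose that $J$ is nearly affine, with unknown slope $s\neq0$, on a short segment with direction $u$ through a *base point* $z$. Let $1/w$ be a power of two and divide $\mathbb R$ into the *cells* $[iw,(i+1)w)$. We call a quantity *known at resolution $w$* at time $k$ if it is a fixed function, the same for all instances, of the cell of $y_k$ modulo one. The map $g_k$ can use every known quantity. Three difficulties have to be resolved.

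*i) Writing.* Steering the value requires the slope. We therefore keep an estimate $\hat s$ of $s$ among the known quantities. If $c(y)$ is the midpoint of the cell of $y$, the *centering step*

$$g(y)=\frac{c(y)-y}{\hat s}\,u\tag{3}$$

moves the value toward $c(y)$. This frees finer cells for new information.

*ii) Measuring elsewhere.* Take the step $a$, followed by the step $-a+\beta f(y)u$ with small $\beta$. The register cannot be read at $x+a$, but the way back does not depend on its content. After the return, the old cell is visible again, and the position of the value within it reveals $f(J(x+a))$.

*iii) Moving the register.* Before leaving $z$, the scheme records the value modulo one and the slope at the destination. It can then land in a prescribed coarse cell, so the required precision does not grow from one move to the next.

### 2.3 The Simulation Algorithm

A *walk* with $T$ rounds has at most $M$ states, an initial state $\sigma_0$, a quantizer $Q$ as above and a base point $z_t$. In round $t$ it receives a measurement $y$ taken near $z_t+a_t$, where $a_t$ is a fixed vector, and sets

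$$\sigma_{t+1}=\Phi_t(\sigma_t,Q(y)),\qquad z_{t+1}=z_t+d_t(\sigma_t,\sigma_{t+1}).$$

Let $Z$ be the set of base points reachable under arbitrary measurements. Fix a unit vector $u$, a number $P\ge1$, and powers of two $K\ge2$ and $1/\eta$ with

$$1/\eta\ge128\max\{M,K^2,P\}.\tag{4}$$

Put $\zeta=\eta^{20}$, $\ell=K^2(T+11)$ and $\mathcal I=\{s:1/K\le|s|\le1\}$. We consider a flat case and a local case, which will later be obtained by rescaling $x$ and $J$.

* **(F)** On the convex hull of $Z+[-\ell,\ell]u$, all measurements are within $\zeta/2$ of one affine function. Its gradient $p$ satisfies $p^\top u\in\mathcal I$ and $|p^\top d_t|\le P$ for all moves.
* **(L)** There are fixed vectors $b_t$ with $d_t\in\{0,b_t\}$. For each $z\in Z$, all measurements at $z+\tau u$, $|\tau|\le\ell$, are within $\zeta/2$ of an affine function of $\tau$ with slope in $\mathcal I$.

The affine functions depend on the instance and are not given to the scheme.

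Below, "record $[\,\cdot\,]$" means four centering steps at the current resolution $w$, followed by the listed steps with $\beta=w/4$. The resolution then becomes $\eta^4w$. In each step, $y$ denotes the measurement of that step.

> **Algorithm 1.** Round $t$ of the memoryless simulation
>
> **Required:** $\sigma_t$ and $\hat s$ are known at resolution $\eta^3$.
>
> 1. Record $[\beta u]$. This refines the slope.
> 2. Record $[a_t;\ -a_t+\beta Q(y)u/M]$. This gives $\sigma_{t+1}$ and $d=d_t(\sigma_t,\sigma_{t+1})$.
> 3. In case (F), record $[\beta d/P]$. In case (L), record $[b_t;\ -b_t+\beta\langle y\rangle u]$ and then record $[b_t;\ (\frac14-\beta\langle y\rangle)u;\ -b_t-(\frac14-\beta\langle y\rangle)u]$.
> 4. Move to the new base point and write the new state by the single step (9).

A round has $17$ steps in case (F) and $25$ in case (L). The last loop in line 3 is a commutator of the kind used in [1], carried out at $z_t+b_t$.

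## 3 MAIN RESULTS

Two lemmas describe a record operation and the complete simulation.

**Lemma 1.** Let $1/w$ and $1/\vartheta\ge16$ be powers of two with $\zeta\le\vartheta^4w/4$. Suppose that $\hat s$ with $|1-s/\hat s|\le\vartheta$ is known at resolution $w$, and that each centering step $\tau u$ changes the measurement by $s\tau$, up to an error $\zeta$. Apply four centering steps, and then steps whose total effect on the measurement is $w\chi/4$, up to an error $\zeta$, where $|\chi|\le1$.

Then everything that was known before is known at resolution $\vartheta^4w$, and so is a number $\hat\chi$ with $|\hat\chi-\chi|\le8\vartheta^4$. ▲

**Lemma 2.** Let (F) or (L) hold. There is a memoryless scheme, started at $z_0$, that consists of $\mathcal O(\log^2K+\log\log(1/\eta))$ initial steps and $T$ rounds of Algorithm 1, and that executes the walk. The measurement passed to the walk in round $t$ is taken at a fixed time and within distance $\ell$ of $z_t+a_t$. All other iterates are within $\ell$ of the convex hull of $Z$ or, in case (L), of $z_t+b_t$. If $a_t,b_t,\Phi_t,d_t$ do not depend on $t$, all rounds use the same maps. ▲

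The proofs are in Appendices A.1 and A.2. For the simulation with constant overhead we use one of two assumptions.

**Assumption 1.** The gradient $\nabla J$ is $L$-Lipschitz, $|\nabla J(x_0)|\le G$, and $e_1^\top\nabla J(x_0+te_1)\ge\mu t-G$ for all $t\ge0$. Here $0<\mu\le L$ and $\kappa=L/\mu$. ▲

**Assumption 2.** The function $J$ is convex and $G$-Lipschitz, and $J(x_0+te_1)\ge J(x_0)+\mu t-b$ for all $t\ge0$. Here $0<\mu\le G$ and $\kappa=G/\mu$. ▲

Assumption 1 does not require convexity. It covers smooth strongly convex functions, and also any Lipschitz function with Lipschitz gradient plus a quadratic regularizer.

**Theorem 1.** Consider a method with $N$ evaluations, size $M$ and radius $R$, and let $\rho\in(0,R]$.

(a) Under Assumption 1, for every noise bound $\nu<\infty$, the method is reproduced with accuracy $\rho$ by a memoryless scheme of length

$$m\le17N+\mathcal O\big(\log^2(2\kappa)+\log\log(4MNR/\rho)\big).\tag{5}$$

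After its initialization the scheme has period $17$. Its iterates satisfy

$$|x_k-x_0|\le\Big(R+\frac G\mu+\frac{\nu}{\mu R}\Big)\Big(\frac{2\kappa MNR}{\rho}\Big)^{\mathcal O(1)}.$$

(b) Under Assumption 2, for every $\alpha>0$ there are $\nu>0$ and a scheme of length (5), depending on one random vector, such that (2) holds on each instance with probability at least $1-\alpha$. ▲

Theorem 1 keeps the register far away from $x_0$. The next result can keep it wherever one directional derivative does not vanish.

**Assumption 3.** A vector $\omega$ and a unit vector $u$ are given. On $\mathcal S^{2R}_{x_0+\omega}$ the gradient is $L$-Lipschitz. At the points of the grid $x_0+\omega+\frac{\rho}{2\sqrt n}\mathbb Z^n$ in this ball, $0<\gamma\le|u^\top\nabla J|\le\Gamma$. ▲

**Theorem 2.** Under Assumption 3, a method with $N$ evaluations, $B$ relocations, size $M$ and radius $R$ is reproduced with accuracy $\rho$ by a memoryless scheme of length

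$$m\le25N+50nB\log_2\frac{8\sqrt nR}{\rho}+\mathcal O\Big(\log^2\frac{2\Gamma}\gamma+\log\log(4M)\Big),$$

provided that $\nu\le\nu^*$, where $\nu^*>0$ is given in (10). The iterates satisfy $|x_k-x_0|\le|\omega|+4R$. ▲

Both theorems yield acceleration with a periodic switching rule and a decreasing step size.

**Theorem 3.** Let $J$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimizer $x^*$. Let $\kappa=L/\mu$ and $|x_0-x^*|\le R$. There are maps $g_0,\dots,g_{m-1}$ and constants $A,\bar\nu>0$, depending only on $n$ and $\kappa$, such that

$$x_{k+1}=x_k+\sqrt{h_j}\;g_{k\bmod m}\Big(\frac{y_k}{Lh_j}\Big),\qquad j=\lfloor k/m\rfloor,\quad h_j=4^{-j}R^2,\tag{6}$$

with noise $|\nu_k|\le\bar\nu Lh_j$, satisfies for all $k\ge0$

$$|x_{jm}-x^*|\le2^{-j}R,\qquad|x_k-x^*|\le A\,2^{-j}R,\qquad J(x_{(j+1)m})-J(x^*)\le\frac{\mu h_j}{16}.$$

Either of the following can be achieved:

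(a) $m=\mathcal O(n\sqrt\kappa)$, with $1/\bar\nu=\mathcal O(n\kappa^2)$ and $A=(2n\kappa)^{\mathcal O(n)}$;

(b) $m=\mathcal O(n\sqrt\kappa\log(2n\kappa))$, with $1/\bar\nu=(2n\kappa)^{\mathcal O(n)}$ and $A=\mathcal O(\sqrt\kappa)$. ▲

**Remark 1.** In case (a), distance $\epsilon\le R/2$ is reached after $\mathcal O(n\sqrt\kappa\log(R/\epsilon))$ evaluations, with no knowledge of $J(x^*)$. Two periods give an objective error below $\mu R^2/32$. By [6, Corollary 2.4], this error requires $\Omega(n\min\{n,\sqrt\kappa\})$ evaluations even with randomization, exact values and unlimited memory. Hence the order of $m$ in (a) is optimal for $\kappa\le n^2$. ▲

The last theorem shows that general simulation cannot combine constant overhead with moderate excursions.

**Theorem 4.** There is an absolute constant $c>0$ and, for each $n$, a method with $N=2$, $R=1$ and $M=2^n+2$ with the following property. Suppose a memoryless scheme reproduces it with accuracy $1/20$ on all noise-free instances of Assumption 1 with $(L,\mu,G)=(3,1,2)$. If $|x_k-x_0|\le D$ on all these instances, where $D\ge2$, then

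$$m\ge\frac{c\,n}{\log(nD)}.$$

▲

**Remark 2.** For this method, Theorem 1 gives $m=\mathcal O(\log(2n))$ with $\log D=\mathcal O(n)$. The instances in the proof also satisfy Assumption 3 with $\omega=5e_1$, $u=e_1$, $\gamma=1$ and $\Gamma=7$. On them, Theorem 2 gives $m=\mathcal O(n\log(2n))$ with $D=9$. Both constructions therefore attain the bound on $m\log(nD)$ up to logarithmic factors. ▲

Theorems 1–4 are proved in Appendices A.3–A.6.

## 4 EXAMPLES

We illustrate the scope of the results by four consequences.

*Noisy objectives.* Let Assumption 1 hold with independent Gaussian noise of variance $\varsigma^2$. The length (5) does not depend on $\nu$, so $\nu$ can be chosen to bound all noise terms with probability $1-\alpha$. The position error in (2) shifts the mean of a measurement by at most $(G+2LR)\rho$. Couple the measurements of the scheme and of the method one at a time. The laws of the two state sequences then differ by at most $\alpha+N(G+2LR)\rho/\varsigma$ in total variation. Guarantees for stochastic zeroth-order methods thus carry over to (1) with constant overhead.

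*Nonsmooth convex objectives.* The randomized algorithm of [10] minimizes a $G$-Lipschitz convex function over a ball of radius $R$ to accuracy $\epsilon$, with constant probability, using $n^2\log^{\mathcal O(1)}(nGR/\epsilon)$ evaluations. Its oracle permits small errors in both position and value. Under Assumption 2, Theorem 1(b) gives a memoryless scheme with the same bound, apart from an additive $\mathcal O(\log^2(2\kappa))$.

*Global optimization.* Let $J\in C^2$ with $u^\top\nabla J\ne0$ almost everywhere. For almost every $x_0$, Assumption 3 holds with $\omega=0$ and suitable constants. A search over $N$ fixed points that outputs the best one has a single relocation. Theorem 2 reproduces it inside $\mathcal S_{x_0}^{4R}$, regardless of local minima.

*Smooth maps.* If $Q$ is a step function, the maps $g_k$ are piecewise affine with locally finitely many pieces. Design the scheme for the noise bound $2\nu>0$, and replace $g_k(y)$ by $g_k(y+\phi_k)$, with independent $\phi_k$ drawn in advance uniformly from $[-\nu,\nu]$. Now smooth each map on sufficiently small neighborhoods of its break points. With probability arbitrarily close to one, none of the $m$ shifted measurements meets these neighborhoods. Theorems 1 and 2 therefore also hold with $C^\infty$ maps and an arbitrarily small failure probability.

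## 5 CONCLUSION

Compositions of the maps $x\mapsto x+g_k(J(x))$ can store, update and transport the state of an arbitrary finite-precision method. Under a growth condition, their evaluation complexity equals that of methods with memory, up to a constant factor and a short initialization. This answers the question of acceleration in [1] for the class (1).

Two questions remain open. Theorem 4 concerns the reproduction of a given method, so it does not exclude an accelerated scheme in which both $A$ and $1/\bar\nu$ are polynomial in $n$ and $\kappa$. We also do not know whether deterministic smooth maps, such as the sinusoidal ones of [1], can attain the accelerated rate.

## A APPENDIX

### A.1 Proof of Lemma 1

Let $c$ be the midpoint of the initial cell and put $w'=\vartheta^4w$. A centering step takes a measurement $y$ in this cell to a measurement $y'$ with $|y'-c|\le\vartheta|y-c|+\zeta$. After $i\ge1$ steps, the distance from $c$ is at most $\vartheta^iw/2+2\zeta<w/2$. Hence the cell, and with it $\hat s$, does not change. After four steps the distance is at most $w'$.

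The final measurement therefore satisfies $|y-c-w\chi/4|\le w'+\zeta$. It lies in the initial cell because $w/4+w'+\zeta<w/2$. Let $c'$ be the midpoint of its cell of length $w'$. Since the cells are nested, $c'$ modulo one determines both $c$ modulo one and $\hat\chi=4(c'-c)/w$. Finally,

$$|\hat\chi-\chi|\le\frac{4(w'+\zeta+w'/2)}{w}\le8\vartheta^4.\qquad\square$$

### A.2 Proof of Lemma 2

The proof has four parts: 1) the writing step, 2) one round, 3) the initialization, and 4) the size of the offset $\tau$ along $u$. Part 4 verifies that $|\tau|\le\ell$ throughout.

In both cases, two measurements at $z+\tau u$ and $z+\tau'u$, with $z\in Z$, satisfy

$$|y'-y-s(\tau'-\tau)|\le\zeta,\tag{7}$$

where $s\in\mathcal I$ is the slope at $z$. All slope estimates are projected onto $\mathcal I$. Their errors are below $1/K$, so the projection does not increase them. On cells that no instance reaches, the maps are set to zero.

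**1)** There are at most $2M\eta^{-2}\le\eta^{-3}$ pairs $(\sigma,\hat s)$ with $\hat s\in\mathcal I\cap\eta^2\mathbb Z$. Assign them distinct cells of length $\eta^3$ in $[0,1)$. Call the scheme *ready* for round $t$ if the iterate has the form $z_t+\tau u$ and the measurement lies, modulo one, in the cell of a pair $(\sigma_t,\hat s)$ with $|1-s/\hat s|\le\eta$.

Let $\sigma^+,z^+,s^+$ be the next state, base point and slope. Suppose that the current measurement determines $\sigma^+$, a step $d'$ that leads to $z^++\tau u$, and numbers $\tilde s^+\in\mathcal I$ and $\phi$ such that

$$|\tilde s^+-s^+|\le68K\eta^4,\qquad|\langle y^+-\phi-s^+\tau'\rangle|\le\eta^3/8\tag{8}$$

for any measurement $y^+$ at $z^++(\tau+\tau')u$ with $|\tau+\tau'|\le\ell$.

Let $\hat s^+$ be a nearest multiple of $\eta^2$ to $\tilde s^+$. Then $\hat s^+\in\mathcal I$ and $|1-s^+/\hat s^+|\le K(\eta^2+68K\eta^4)\le\eta$. Let $c^+$ be the midpoint of the cell of $(\sigma^+,\hat s^+)$, and take the step

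$$d'+\frac{\langle c^+-\phi\rangle}{\tilde s^+}\,u.\tag{9}$$

By (4) and (8), the next measurement differs from $c^+$ modulo one by at most $34K^2\eta^4+\eta^3/8<\eta^3/2$. The scheme is then ready again.

**2)** Suppose the scheme is ready for round $t$. There are at most four records, so the resolution stays at least $\eta^{19}\ge4\zeta$. Lemma 1 applies to each record with $\vartheta=\eta$.

Line 1 has $\chi=s$ and yields $\tilde s$ with $|\tilde s-s|\le8\eta^4$. A later loop with net displacement $\beta vu$, $|v|\le1$, has $\chi=sv$ by (7). It yields the estimate $\hat v=\hat\chi/\tilde s$, and

$$|\hat v-v|\le K\big(|\hat\chi-sv|+|s-\tilde s|\big)\le16K\eta^4.$$

In line 2 we have $v=Q(y)/M$. Since $16K\eta^4<1/(2M)$, the symbol $Q(y)$ becomes known exactly, and so do $\sigma_{t+1}$ and $d$. It remains to establish (8).

*Case (F).* Line 3 has $\chi=p^\top d/P$. With the $\beta$ of that line and the current measurement $y$, take

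$$d'=(1-\beta/P)d,\qquad\tilde s^+=\tilde s,\qquad\phi=y+(P-\beta)\hat\chi.$$

The second error in (8) is at most $8P\eta^4+\zeta\le\eta^3/8$.

*Case (L).* Both loops in line 3 have net displacement $\beta vu$ with $|v|\le1$, whatever is measured near $z_t+b_t$. If $d=0$, take $d'=0$, $\tilde s^+=\tilde s$ and $\phi=y$. Otherwise take $d'=b_t$.

In the first loop, $v=\langle y'\rangle$ for a measurement $y'$ on the segment through $z^+$. From this measurement to the end of line 3, the net change of the offset is at most $\eta^{11}/4+(2K+1)\eta^{15}\le\eta^{11}$. Thus $\phi=\hat v$ satisfies (8), with error at most $16K\eta^4+\eta^{11}+\zeta\le\eta^3/8$.

In the second loop, let $y',y''$ be the two measurements on the segment through $z^+$. Then $v=\langle y''\rangle-\langle y'\rangle$. By (7), $v$ is within $\beta+\zeta$ of $s^+/4$ modulo one. Since $|s^+/4|\le1/4$, the estimate $\tilde s^+=4\langle\hat v\rangle$ has error at most $68K\eta^4$.

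All these formulas depend on $t$ only through the data of the walk.

**3)** Put $\epsilon=1/(128K^3)$. List the numbers $\pm2^i$, $0\le i\le\log_2K$, as $\lambda_1,\lambda_2,\dots$. There are $2+2\log_2K\le2K$ of them. Stage $j$ consists of $m_0=\log_2(1/\epsilon)\le5K$ applications of

$$g(y)=\begin{cases}-\lambda_j\langle y\rangle u&\text{if }|\langle y\rangle|>j\epsilon,\\0&\text{otherwise.}\end{cases}$$

For some $j$ we have $\lambda_js\in(\frac12,1]$. In that stage, (7) gives

$$|\langle y_{k+1}\rangle|\le\max\{|\langle y_k\rangle|/2,\ j\epsilon\}+\zeta.$$

By induction, $|\langle y\rangle|\le\max\{2^{-i-1}+2\zeta,\ j\epsilon+\zeta\}$ after $i$ steps. The stage therefore ends with $|\langle y\rangle|\le j\epsilon+\zeta$. As long as the iterate does not move, later measurements satisfy $|\langle y\rangle|\le j\epsilon+2\zeta\le(j+1)\epsilon$. Hence no later stage moves it.

Next take the step $u/4$. Afterwards $|\langle y\rangle-s/4|\le2K\epsilon+2\zeta$. Let $c$ be the midpoint of the cell of length $\epsilon$ that contains $y$. Then $\hat s=4\langle c\rangle$ is within $10K\epsilon$ of $s$. So an estimate with $|1-s/\hat s|\le\vartheta_0:=1/(8K)$ is known at resolution $\epsilon\ge\eta^2$.

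Put $\vartheta_{i+1}=\max\{\vartheta_i^2,\eta\}$, and let $I=\mathcal O(\log\log(1/\eta))$ be the first index with $\vartheta_I=\eta$. For $i=0,\dots,I$, apply Lemma 1 with $\vartheta=\vartheta_i$ and the step $wu/4$. The new estimate satisfies $|1-s/\hat s|\le8K\vartheta_i^4\le\vartheta_{i+1}$, as the next application requires. Because $\prod_{i<I}\vartheta_i\ge\vartheta_{I-1}^2\ge\eta^2$, the resolution stays at least $\eta^{14}\ge4\zeta$.

The last estimate is within $8\eta^4$ of $s$. Step (9), with $\sigma^+=\sigma_0$, $d'=0$ and $\phi=y$, now makes the scheme ready for round $0$.

**4)** The stages in part 3 change the offset by at most $\sum_jm_0|\lambda_j|/2\le10K^2$. Four centering steps at resolution $w$ change it by at most $2Kw$, and (9) changes it by at most $K/2$. It follows that the rest of the initialization, and each round, changes the offset by at most $K/2+1\le K^2$, intermediate steps included. Inductively, $|\tau|\le K^2(T+11)=\ell$ at all times. $\square$

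### A.3 Proof of Theorem 1

For a vector $\omega$, the first step of the scheme goes to $z_0=x_0+\omega+q(\sigma_0)$. Consider the walk with

$$T=N+1,\qquad u=e_1,\qquad a_t=-\omega,\qquad\Phi_t=\Phi,\qquad d_t(\sigma,\sigma')=q(\sigma')-q(\sigma).$$

Given $K$ and $\gamma>0$, measure lengths in units of $r=\rho/\ell$ and values in units of $H=K\gamma r$. Put $P=2R/r$ and take the largest $\eta$ allowed by (4). Then (F) holds if all measurements on $\mathcal S^{2R}_{x_0+\omega}$ are within $H\zeta/2$ of an affine function whose gradient satisfies $\gamma\le e_1^\top p\le|p|\le K\gamma$.

In that case Lemma 2 gives (2), if the scheme is cut off upon arrival at the measurement point of its last round. For $K=\mathcal O(\kappa)$ the length satisfies (5). It remains to choose $\omega$, $K$ and $\gamma$.

**(a)** Let $K$ be the power of two in $[3\kappa,6\kappa)$. This fixes $r$ and $\zeta$. Take $\omega=De_1$ and $\gamma=\mu D/2$, where

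$$D=\max\Big\{\frac{2G}\mu,\ \frac{4(2LR^2+\nu)}{\mu r\zeta}\Big\}.$$

For $p=\nabla J(x_0+\omega)$, Assumption 1 gives $e_1^\top p\ge\gamma$ and $|p|\le G+LD\le K\gamma$. On the ball, measurements differ from the tangent function by at most $2LR^2+\nu\le H\zeta/2$. All iterates lie within $D+2R$ of $x_0$, which gives the stated bound.

**(b)** We use the fact that a Lipschitz convex function is nearly affine around most points, as in [10, Section 3.1]. Let $\gamma=\mu/2$, let $K$ be the power of two in $[2\kappa,4\kappa)$, and put $\nu=H\zeta/4$. Draw $\omega$ uniformly from $De_1+[-\Lambda,\Lambda]^n$, where $D=2(b+2G\sqrt n\Lambda)/\mu$ and $\Lambda$ is chosen below.

Let $p$ be a subgradient at $x=x_0+\omega$. Then $|p|\le G\le K\gamma$ and

$$D\,e_1^\top p\ge J(x)-J(x-De_1)\ge\mu D-b-2G\sqrt n\Lambda=\gamma D.$$

Put $R'=2\sqrt nR$ and $\Delta_i=J(x+R'e_i)-2J(x)+J(x-R'e_i)$. The function $v\mapsto J(x+v)-J(x)-p^\top v$ is convex and nonnegative, and its values at $\pm R'e_i$ add up to $\Delta_i$. The convex hull of these $2n$ points contains $\mathcal S_0^{2R}$. On that ball the function is therefore at most $\sum_i\Delta_i$.

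Along the $i$-th coordinate, $\Delta_i$ has the form $F(t)-F(t-R')$ with $|F|\le GR'$. Its integral over any interval is at most $2GR'^2$, so $\mathbb E\sum_i\Delta_i\le nGR'^2/\Lambda$. Choose $\Lambda=4nGR'^2/(\alpha H\zeta)$. By Markov's inequality, $\sum_i\Delta_i\le H\zeta/4$ with probability at least $1-\alpha$, and then (F) holds. $\square$

### A.4 Proof of Theorem 2

Put $\delta=\rho/(2\sqrt n)$. Let $\bar q(\sigma)$ be $q(\sigma)$ with each coordinate rounded toward zero to $\delta\mathbb Z$. The first step goes to $z_0=x_0+\omega+\bar q(\sigma_0)$.

For step $t\in\{0,\dots,N\}$ of the method, let $t'\le t$ be the latest relocation index, or $t'=0$ if there is none. The walk performs this step from the base point $x_0+\omega+\bar q(\sigma_{t'})$. It uses one round with $b=0$ and

$$a=-\omega+q(\sigma_t)-q(\sigma_{t'}),$$

which is a fixed vector by the definition of $t'$.

Before the round of each relocation index, insert one round with $a=0$ for each vector $b=\pm2^j\delta e_i$, where $1\le i\le n$ and $0\le j\le\log_2(2R/\delta)$. These rounds ignore their measurements. The move $b$ is made exactly when the $i$-th coordinate of the required displacement has the sign of $b$ and, in units of $\delta$, has binary digit $j$ equal to one.

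The walk only has to store the current state of the method and the state that defined the last base point. Hence it has at most $M^2$ states and

$$T\le N+1+2nB\log_2(8\sqrt nR/\rho)$$

rounds. Each coordinate moves monotonically during a relocation. All base points are therefore grid points within $\sqrt2R$ of $x_0+\omega$.

Let $K\ge2$ be the least power of two with $K\gamma\ge\Gamma$. Take $P=1$ and the largest $\eta$ allowed by (4), with $M^2$ in place of $M$. Define the units and the noise bound by

$$r=\min\Big\{\frac\rho{2\ell},\ \frac{K\gamma\zeta}{2L\ell^2}\Big\},\qquad H=K\gamma r,\qquad\nu^*=\frac{H\zeta}4.\tag{10}$$

On each segment $z+[-\ell r,\ell r]u$, the function $J$ differs from its tangent at $z$ by at most $L(\ell r)^2/2\le H\zeta/4$. Thus (L) holds and Lemma 2 applies. We cut off the scheme as in A.3. The position error in (2) is at most $\sqrt n\delta+\ell r\le\rho$. Every iterate is within $|\omega|+\sqrt2R+2R+\rho/2\le|\omega|+4R$ of $x_0$. $\square$

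### A.5 Proof of Theorem 3

By rescaling and induction on $j$, it suffices to treat one period with $L=R=1$ and $\mu=1/\kappa$. We use coordinates in which $x_0=0$ and write $J^*=J(x^*)$. We 1) define a finite version of Nesterov's method [11], 2) bound its error by the standard argument for inexact gradients, cf. [12], and 3) apply Theorems 1 and 2.

**1)** Put

$$B=\lceil16\sqrt\kappa\rceil,\qquad\lambda=\frac1{2\sqrt n(B+1)^2},\qquad\rho=\frac{\lambda^2}{10},\qquad\theta_t=\frac2{t+2}.$$

Starting from $\xi_0=v_0=0$, perform for $t<B$

$$p_t=(1-\theta_t)\xi_t+\theta_tv_t,\qquad\xi_{t+1}=p_t-\nabla J(p_t)+\varepsilon_t,\qquad v_{t+1}=\xi_t+\frac{\xi_{t+1}-\xi_t}{\theta_t}.$$

The error $\varepsilon_t$ arises from the following implementation. Measure at $p_t$ and at $p_t+\lambda e_i$, $i=1,\dots,n$, and quantize the values modulo one to accuracy $\rho$. Estimate the gradient by applying $\langle\cdot\rangle$ to the forward differences and dividing by $\lambda$. Round $\xi_{t+1}$ to $\lambda\mathbb Z^n$. If $\xi_{t+1}$ or $p_{t+1}$ would leave $\mathcal S_0^3$, reset the stored points to zero. The output is $\xi_B$.

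The state consists of two counters, $\xi_{t-1}$, $\xi_t$ and the readings of the current stencil. This is a method with radius $4$, $N=(n+1)B$ evaluations, $B$ relocations and size $M=(2n\kappa)^{\mathcal O(n)}$.

**2)** Allow position errors and noise of size $\rho$. If $|p_t-x^*|\le2$, then $|\nabla J|\le3$ near the stencil, and each reading has error at most $5\rho$ modulo one. Since $3\lambda+10\rho<1/2$, the differences are recovered without wrapping. Each coordinate of $\varepsilon_t$ is then at most $\lambda/2+10\rho/\lambda+\lambda/2=2\lambda$ in modulus, so $|\varepsilon_t|\le(B+1)^{-2}$.

Smoothness and convexity give, for every $x$,

$$J(\xi_{t+1})\le J(x)+\tfrac12|p_t-x|^2-\tfrac12|\xi_{t+1}-x|^2+\varepsilon_t^\top(\xi_{t+1}-x).$$

Put $E_0=|x^*|^2\le1$ and $E_t=\frac12(t+1)^2(J(\xi_t)-J^*)+|v_t-x^*|^2$ for $t\ge1$. Insert $x=(1-\theta_t)\xi_t+\theta_tx^*$, use convexity, and multiply by $2/\theta_t^2$. This yields

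$$E_{t+1}\le E_t+(t+2)|\varepsilon_t|\sqrt{E_{t+1}},\qquad\text{so}\qquad\sqrt{E_{t+1}}\le\sqrt{E_t}+(t+2)|\varepsilon_t|.$$

By induction $E_t\le4$ for $t\le B$. Indeed, this bound places $v_t$, and hence the convex combinations $\xi_t$ and $p_t$, in $\mathcal S^2_{x^*}$. The bound on $\varepsilon_t$ therefore remains valid, and no reset occurs.

It follows that $J(\xi_B)-J^*\le8/(B+1)^2\le\mu/32$. Every $x$ within $\rho$ of $\xi_B$ satisfies $J(x)-J^*\le\mu/32+3\rho\le\mu/16$, and thus $|x-x^*|\le1/2$.

**3)** Assumption 1 holds with $G=1$. Theorem 1(a) with $\bar\nu=\nu=\rho$ gives case (a).

For case (b), let $D=19\sqrt\kappa$ and $|z|\le8$. Then $J(z)-J^*\le81/2$, while $J(z+De_1)-J^*\ge(D-9)^2/(2\kappa)\ge50$. By convexity and smoothness,

$$\frac1{2\sqrt\kappa}\le e_1^\top\nabla J(z+De_1)\le28\sqrt\kappa.$$

So Assumption 3 holds with $\omega=De_1$ and $u=e_1$. Theorem 2 gives case (b), with $A=D+17$ and $\bar\nu=\min\{\rho,\nu^*\}$. $\square$

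### A.6 Proof of Theorem 4

We may assume $m\le n$ and take $x_0=0$. Put $\rho=1/20$, $\lambda=\rho/n$ and $\epsilon=c_1/n^4$, where $c_1>0$ is a small absolute constant. The proof 1) defines the method and a small set $V$ of displacements, 2) shows that each iterate has a way back in $V$, and 3) counts.

**1)** By a volume comparison, $\mathcal S_0^1$ contains $2^n$ points $q_i$ with mutual distances at least $1/2$. Let $a_i=i2^{-n}\epsilon$. The method measures at $0$. If it reads $a_i$, it next measures at $q_i$; any other reading is treated as $a_1$. It always outputs $0$.

Let $J_0(x)=\frac12\max\{e_1^\top x-1,0\}^2$ and $\Xi=\frac\epsilon D\mathbb Z\cap[-D,D]$. For each $k\le m$ and $\xi\in\Xi$, run the scheme on $J_0$, starting at time $k$ from $\xi e_1$. Let $V$ be the set of all displacements from the starting point that occur in these runs. Then $0\in V$ and

$$|V|\le(m+1)^2|\Xi|\le(nD)^{\mathcal O(1)}.$$

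**2)** Fix $i$ and let $(x_k)$ be the trajectory on $J_0+a_i$. We claim that for each $1\le k\le m$ there is $v\in V$ with

$$|x_k+v|\le\rho\qquad\text{or}\qquad|x_k+v-x_j|\le\lambda\ \text{ for some }j<k.\tag{11}$$

Suppose this fails for some $k$. Choose $\xi\in\Xi$ such that $\delta=e_1^\top x_k-\xi$ satisfies $|\delta|\le\epsilon/D$. Let $p_k=x_k,p_{k+1},\dots,p_m$ be the continuation of the scheme on $J_0(\cdot-\delta e_1)$. Since $J_0$ depends only on the first coordinate, $p_j-x_k\in V$ for all $j$. Hence every $p_j$ is farther than $\lambda$ from $x_0,\dots,x_{k-1}$, and $|p_m|>\rho$.

Let $p_k,\dots,p_{k'}$ be the longest initial part of this continuation in $\mathcal S_0^D$. Take a smooth radial function $\varphi:\mathbb R^n\to[0,1]$ supported in $\mathcal S_0^1$, with $\varphi(0)=1$ and with first and second derivatives bounded by absolute constants. Define

$$\psi(x)=1-\prod_{j=k}^{k'}\Big(1-\varphi\Big(\frac{x-p_j}\lambda\Big)\Big),\qquad F(x)=J_0(x-\delta e_1)-J_0(x)-a_i,$$

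and put $J=J_0+a_i+\psi F$.

We have $|\nabla\psi|=\mathcal O(n^2)$ and $\|\nabla^2\psi\|=\mathcal O(n^4)$. The support of $\psi$ lies in $\mathcal S_0^{D+1}$, where $|F|\le3\epsilon$, $|\nabla F|\le\epsilon$, and $\nabla F$ is $1$-Lipschitz. For small $c_1$, the gradient of $\psi F$ is therefore bounded by $1$ and is $2$-Lipschitz. So $J$ satisfies Assumption 1 with $(L,\mu,G)=(3,1,2)$.

The function $J$ equals $J_0+a_i$ at $x_0,\dots,x_{k-1}$ and equals $J_0(\cdot-\delta e_1)$ at $p_k,\dots,p_{k'}$. The trajectory on $J$ thus passes through all these points. If $k'<m$, it then leaves $\mathcal S_0^D$. If $k'=m$, it ends farther than $\rho$ from the output $0$. Both outcomes contradict the hypotheses, which proves (11).

**3)** By (11) and induction, $-x_k$ is within $\rho+k\lambda\le2\rho$ of a sum of $k$ elements of $V$. Since $J_0$ vanishes on $\mathcal S_0^\rho$, the measurement at time $k_0$ is $a_i$, and hence $|x_{k_1}-q_i|\le\rho$.

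Because $0\in V$, each $-q_i$ is thus within $3\rho$ of a sum of $m$ elements of $V$. These sums are distinct for distinct $i$, as $6\rho<1/2$. Therefore $|V|^m\ge2^n$, which gives $m\ge cn/\log(nD)$. $\square$
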